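# Beyond Saturation: Quantifiers, Disjunction and Arity in ASP(Q)

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASP(Q) extends Answer Set Programming with quantifiers over answer sets. It offers two ways to climb a level of the Polynomial Hierarchy: adding a quantifier, or using disjunction and saturation. Complexity classes do not tell the two apart. We compare them by the arity of the auxiliary predicates they need. We work with the core language (no function symbols, aggregates or conditional literals) over finite ordered databases with arbitrary input schemas. In this setting we determine, with no complexity assumption, all inclusions among the classes of queries defined by normal or disjunctive existential programs with $n$ quantifiers and auxiliary arity $r$. The exchange turns out to be uneven. One more quantifier always replaces disjunction at the same arity. Replacing a quantifier by disjunction costs one more argument, and for every $n$ and $r$ there is a query for which this cost is unavoidable. The main tool is a switching lemma for terms with few positive literals.

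**Keywords:** ASP, Quantified Logics, Saturation, Arity Hierarchies

## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a fixed program with variables and an instance is given as a set of facts. Normal programs describe the problems in NP. Disjunctive programs reach $\Sigma^P_2$ (Eiter et al. 1997), usually through the *saturation* technique of Eiter and Gottlob (1995).

Amendola, Ricca and Truszczynski (2019) introduced ASP(Q), in which programs serve as the ranges of existential and universal quantifiers. They argued by examples that a second quantifier over normal programs is a better modeling tool than saturation. Their complexity results cannot confirm this, since both devices yield $\Sigma^P_2$.

We ask whether the advantage can be proved. *Is there a resource that saturation must spend and an answer set quantifier need not?* The resource we consider is the arity of the predicates that an encoding introduces. Over a domain of size $N$, arity $r$ means $O(N^r)$ ground atoms whose values a solver has to find.

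We answer the question for every number of quantifiers and every arity, for the core language over finite ordered databases. A disjunctive program with $n$ quantifiers and arity $r$ can be rewritten as a normal program with $n+1$ quantifiers and arity $r$. In the other direction, arity $r+1$ always suffices and is sometimes necessary. The necessity is our main result. It requires a circuit lower bound that is tight up to a constant factor in the exponent, at every depth.

We then show that there are no other general exchanges among quantifiers, disjunction and arity. Individual queries can behave better: the parity of an $s$-ary relation has a normal encoding with $n$ quantifiers and arity $r$ exactly when $s\le nr$. As in the arity hierarchy of Ajtai (1983), the separating queries use an input predicate whose arity depends on $n$ and $r$. Earlier work is discussed in the last part of the paper.

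## 2 Formal Framework

We first recall ASP(Q) and then define the classes to be compared.

### 2.1 Answer Set Programming with Quantifiers

A *program* is a finite set of safe, function-free rules
$$a_1\vee\dots\vee a_l\leftarrow b_1,\dots,b_j,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_k$$
built from ordinary atoms. It is *normal* if $l\le1$ in every rule. An *answer set* of $P$ is a model $I$ of $P$ that is a minimal model of the Gelfond–Lifschitz reduct $P^I$. The program $\mathit{fix}_P(I)$ consists of the facts in $I$ and the constraints $\leftarrow a$ for all other atoms $a$ of the Herbrand base of $P$.

An *ASP(Q) program* has the form
$$\Pi=\Box_1P_1\cdots\Box_nP_n:C,$$
where $\Box_i\in\{\exists^{st},\forall^{st}\}$, the $P_i$ are programs, and $C$ is a stratified normal program, possibly with constraints. It is *existential* if $\Box_1=\exists^{st}$, and *normal* if every $P_i$ is normal.

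Put $P_1'=P_1$. The $i$-th quantifier ranges over the answer sets $I_i$ of $P_i'$, and $P'_{i+1}=P_{i+1}\cup\mathit{fix}_{P_i'}(I_i)$. The program $\Pi$ is *coherent* if the statement "$C\cup\mathit{fix}_{P_n'}(I_n)$ has an answer set" holds under these quantifiers.

### 2.2 Queries and arity

A *database* has a domain $[N]=\{1,\dots,N\}$, with $N\ge2$, and interprets a finite schema of *input* predicates. It also interprets the built-in predicates $\mathit{dom}$, $\mathit{first}$, $\mathit{last}$, $\mathit{succ}$, $<$ and $=$ in the natural way. A *query* is a set of databases over one schema.

Encodings contain no constants and have no input or built-in predicates in rule heads. Their remaining predicates are *auxiliary*. The *arity* of an encoding is the largest arity of an auxiliary predicate. An encoding defines the set of databases whose facts, when added to $P_1$, make it coherent.

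For $n,r\ge1$, let $\mathrm{Dis}(n,r)$ be the class of queries, over all schemas, defined by existential ASP(Q) programs with at most $n$ quantifiers and arity at most $r$. Let $\mathrm{Nor}(n,r)$ be the corresponding class for normal programs.

**Example 1.** Consider the query $\exists y\,\forall y'\,\exists u\,\forall v\,R(y,y',u,v)$. Let $P_1$ and $P_2$ select one element each, in unary predicates $s_1$ and $s_2$, and let $C$ be
$$\begin{aligned}
\mathit{bad}(U)&\leftarrow s_1(Y),\,s_2(Y'),\,\mathit{dom}(U),\,\mathit{dom}(V),\,\mathit{not}\ R(Y,Y',U,V)\\
\mathit{ok}&\leftarrow\mathit{dom}(U),\,\mathit{not}\ \mathit{bad}(U)\\
&\leftarrow\mathit{not}\ \mathit{ok}.
\end{aligned}$$
Then $\exists^{st}P_1\forall^{st}P_2:C$ defines the query with arity 1. If $s_2$ is saturated instead, the literal $\mathit{not}\ \mathit{bad}(U)$ loses its intended meaning. The usual remedy is a *binary* predicate $\mathit{upto}(U,V)$ that runs through the values of $V$ along $\mathit{succ}$. We will see that, when $y$ and $y'$ are sufficiently long tuples, no one-quantifier disjunctive encoding of arity 1 exists.

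The following theorem gives all inclusions among the classes.

**Theorem 1.** *Let $n,n',r,r'\ge1$.*

1. *$\mathrm{Nor}(n,r)\subseteq\mathrm{Nor}(n',r')$ iff $n\le n'$ and $r\le r'$. The same holds with $\mathrm{Dis}$ on both sides.*
2. *$\mathrm{Dis}(n,r)\subseteq\mathrm{Nor}(n',r')$ iff $n<n'$ and $r\le r'$.*
3. *$\mathrm{Nor}(n,r)\subseteq\mathrm{Dis}(n',r')$ iff either $n\le n'$ and $r\le r'$, or $n=n'+1$ and $r<r'$.*

In particular, for every $r$,
$$\mathrm{Nor}(1,r)\subsetneq\mathrm{Dis}(1,r)\subsetneq\mathrm{Nor}(2,r)\subsetneq\mathrm{Dis}(2,r)\subsetneq\cdots.$$
The inclusions are proved in Section 3 and the separations in Section 4.

## 3 Expressiveness issues

We now relate the classes to fragments of second-order logic and to circuits. Let $Q_i$ be $\exists$ for odd $i$ and $\forall$ for even $i$. A formula has *type $(n,r)$* if it has the form
$$Q_1X_1\cdots Q_nX_n\,Q_{n+1}\bar x\ \varphi.$$
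Here each block $X_i$ is a possibly empty list of individual variables and relation variables of arity at most $r$. The last block $\bar x$ contains only individual variables, and $\varphi$ is quantifier-free. Let $\mathrm{Str}(n,r)$ be the class of queries defined by sentences of type $(n,r)$.

We use a coding of functions. A $(k+1)$-ary relation $W$ is a *code* if every set $\{v:W(\bar u,v)\}$ is a nonempty initial segment of $[N]$. It codes the function $f$ that sends $\bar u$ to the maximum of this segment. Being a code is a universal first-order property, and $f(\bar u)=v$ is expressed by the existential formula
$$W(\bar u,v)\wedge\bigl(\mathit{last}(v)\vee\exists v'(\mathit{succ}(v,v')\wedge\neg W(\bar u,v'))\bigr).$$
This has two consequences.

**(F1)** A formula $\exists\bar f\,\forall\bar x\,\varphi$ with function variables of arity at most $r$ is equivalent to a formula $\exists\bar W\,\forall\bar x'\,\varphi'$ with relation variables of arity at most $r+1$, where $\varphi$ and $\varphi'$ are quantifier-free. It suffices to replace, repeatedly, $\varphi(f(\bar u))$ by $\forall v\,(f(\bar u)=v\to\varphi(v))$.

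**(F2)** Individual variables can be removed from $X_1,\dots,X_n$ without changing the type. For $i=1,\dots,n$ in turn, replace each individual variable $y$ of $X_i$ by a unary relation variable relativized to codes. The relativization adds individual variables to block $i+1$. Then bind $y$ to the coded value in the last block, by an implication if that block is universal and by a conjunction otherwise.

**Theorem 2.** *For all $n,r\ge1$,*
$$\mathrm{Str}(n,r)\subseteq\mathrm{Nor}(n,r)\subseteq\mathrm{Str}(n,r+1)\qquad\text{and}\qquad\mathrm{Dis}(n,r)=\mathrm{Str}(n+1,r).$$
*Hence $\mathrm{Dis}(n,r)\subseteq\mathrm{Nor}(n+1,r)\subseteq\mathrm{Dis}(n,r+1)$.*

*Proof.* (From sentences to programs) Apply (F2). For $i\le n$, let $\Box_i=Q_i^{st}$ and let $P_i$ guess each $Y\in X_i$ by the rules
$$Y(\bar u)\leftarrow\mathit{dom}(\bar u),\mathit{not}\ Y'(\bar u)\qquad\quad Y'(\bar u)\leftarrow\mathit{dom}(\bar u),\mathit{not}\ Y(\bar u),$$
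where $\mathit{dom}(\bar u)$ lists one atom for each variable.

For a sentence of type $(n,r)$, either $Q_{n+1}\bar x\,\varphi$ or its negation can be written as $\exists\bar x\bigvee_j\delta_j$, where the $\delta_j$ are conjunctions of literals. Let $C$ consist of the rules $\mathit{sat}\leftarrow\mathit{dom}(\bar x),\delta_j$ together with $\leftarrow\mathit{not}\ \mathit{sat}$ or $\leftarrow\mathit{sat}$, respectively. This gives $\mathrm{Str}(n,r)\subseteq\mathrm{Nor}(n,r)$.

For a sentence of type $(n+1,r)$, consider the part after $Q_nX_n$ if $n$ is odd, and its negation if $n$ is even. It has the form $\Theta=\forall X_{n+1}\exists\bar x\bigvee_j\delta_j$. For each $Y\in X_{n+1}$, add to $P_n$ the saturation rules
$$Y(\bar u)\vee Y'(\bar u)\leftarrow\mathit{dom}(\bar u)\qquad Y(\bar u)\leftarrow\mathit{sat},\mathit{dom}(\bar u)\qquad Y'(\bar u)\leftarrow\mathit{sat},\mathit{dom}(\bar u).$$
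Also add $\leftarrow\mathit{not}\ \mathit{sat}$ and the rules $\mathit{sat}\leftarrow\mathit{dom}(\bar x),\delta_j$, writing $Y'$ for $\neg Y$ when $Y\in X_{n+1}$.

The reduct with respect to a saturated candidate has a smaller model exactly when some value of $X_{n+1}$ falsifies all instances of the $\delta_j$. So the answer sets of $P_n'$ correspond to the values of $X_n$ that satisfy $\Theta$. For odd $n$, take $C=\emptyset$. For even $n$, take $C=\{\leftarrow\mathit{not}\ p\}$ with $p$ fresh, so that $\forall^{st}P_n:C$ says that no such value exists. This gives $\mathrm{Str}(n+1,r)\subseteq\mathrm{Dis}(n,r)$.

(From programs to sentences) Let $\Pi$ have $m\le n$ quantifiers. Let $Y_i$ list the auxiliary predicates that first occur in $P_i$, and $Y_{m+1}$ those that first occur in $C$. Let $P_{m+1}$ consist of the rules of $C$ with head predicate in $Y_{m+1}$, and put $\Box_{m+1}=\Box_m$. Let $\gamma$ be the universal first-order formula saying that the other rules of $C$ are satisfied.

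The program $\mathit{fix}$ freezes all earlier predicates. Therefore $Y_i$ yields an answer set iff the rules of $P_i$ hold and no proper subset of $Y_i$, with the earlier predicates unchanged, satisfies the reduct. This condition, $\mathit{St}_i$, can be written as $\forall Y_i^*\,\forall\bar x\,\exists\bar y\,\psi$, with $Y_i^*$ a copy of $Y_i$ and $\psi$ quantifier-free. As $P_{m+1}$ is stratified, exactly one value of $Y_{m+1}$ satisfies $\mathit{St}_{m+1}$. Thus coherence is expressed by
$$\Box_1Y_1\cdots\Box_{m+1}Y_{m+1}\ \gamma,$$
where the $i$-th quantifier is read classically and relativized to $\mathit{St}_i$.

Suppose $\Box_i$ lies in the $b_i$-th maximal run of equal quantifiers. Then $b_i\le n$, and $\mathit{St}_i$ occurs positively if $b_i$ is odd and negatively otherwise. When passing to prenex form, we can therefore put $Y_i$ in block $b_i$, the variables $Y_i^*,\bar x$ in block $b_i+1$, and $\bar y$ in block $b_i+2$. The variables of $\gamma$ go to whichever of the blocks $b_m$, $b_m+1$ is universal. The result has type $(n+1,r)$.

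If $P_i$ is normal, $\mathit{St}_i$ has a second description (Ben-Eliyahu and Dechter 1994). The rules of $P_i$ hold, and the true $Y_i$-atoms can be ranked so that each is the head of a rule instance with a true body whose positive $Y_i$-atoms have smaller rank. Ranks can be taken to be tuples of a fixed length, compared lexicographically. The rank of an atom $p(\bar u)$ and the values of the variables in its supporting rule are then given by functions of $\bar u$. So $\mathit{St}_i$ has the form $\exists\bar f\,\forall\bar x\,\psi$ with functions of arity at most $r$. Now $\bar f$ goes to block $b_i$ and $\bar x$ to block $b_i+1$. If we first apply (F1), the result has type $(n,r+1)$. ∎

Our circuits have AND and OR gates of unbounded fan-in over literals, and *size* is the number of gates. A *$d$-layer circuit of width $w$* has $d$ alternating layers of gates, with OR at the top. The inputs of the last layer are $w$-CNFs if $d$ is odd and $w$-DNFs if $d$ is even. Its depth is thus $d+2$. On the domain $[N]$, a query is a Boolean function of the ground input atoms.

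**Lemma 1.** *A query in $\mathrm{Dis}(n,r)$ has $(n+1)$-layer circuits of constant width and size $2^{O(N^r)}$. A query in $\mathrm{Nor}(n,r)$ has $n$-layer circuits of constant width and size $2^{O(N^r\log N)}$.*

*Proof.* Take the sentences constructed above, keeping the function variables in the normal case. Expand every block but the last into a layer of gates. A relation variable has at most $2^{N^r}$ values, and a function variable at most $N^{N^r}$. Once these are fixed, the last block gives a conjunction or disjunction of polynomially many functions, each depending on a bounded number of input atoms. ∎

We use two published results on circuits. A *$p$-random restriction* leaves each variable free with probability $p$ and otherwise gives it a uniformly random value, independently for all variables.

**Switching lemma** (Håstad 1986; see O'Donnell 2014, Section 4.4). *Under a $p$-random restriction, a $w$-CNF or $w$-DNF has decision tree depth at least $D$ with probability at most $(5pw)^D$.*

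**Depth hierarchy theorem** (Rossman et al. 2015, Theorem 1). *Fix $d\ge1$. For infinitely many $\nu$ there is a monotone read-once formula $\mathrm{Sip}$ on $\nu$ variables, with $d+1$ alternating layers of gates, such that every circuit of depth at most $d$ and size at most $2^{\nu^{1/(6d)}}$ agrees with $\mathrm{Sip}$ on at most a fraction $1/2+o(1)$ of all inputs.*

By duality, we may prescribe the type of either the top gate or the bottom gates of $\mathrm{Sip}$. We apply the theorem with $N=\lfloor\nu^{1/(12dr)}\rfloor$ and $M=N^r$. For large $\nu$ this gives
$$\nu\le M^{13d}\qquad\text{and}\qquad 2^{M^2}\le2^{\nu^{1/(6d)}}.\tag{1}$$

## 4 Modeling with bounded arity

We study four families of queries. For each we give an encoding and then prove a lower bound.

### 4.1 A query that separates quantifiers from saturation

Let $d=n+1$. Generalizing Example 1, put
$$\Phi_{n,r}=Q_1\bar y_1\cdots Q_d\bar y_d\ Q_{d+1}\bar u\ Q_{d+2}v\ R(\bar y_1,\dots,\bar y_d,\bar u,v),$$
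where $\bar u$ has length $r$ and each $\bar y_i$ has length $42dr$.

Let $P_i$ be a normal program that selects the entries of $\bar y_i$ as singleton unary predicates, and let $\mathit{sel}(\bar y)$ list all these selections. For even $d$, take $C$ as in Example 1, with tuples in place of $Y$, $Y'$ and $U$. For odd $d$, take
$$C=\{\ \mathit{ok}(\bar u)\leftarrow\mathit{sel}(\bar y),R(\bar y,\bar u,v);\quad\leftarrow\mathit{dom}(\bar u),\mathit{not}\ \mathit{ok}(\bar u)\ \}.$$
Then $Q_1^{st}P_1\cdots Q_d^{st}P_d:C$ defines $\Phi_{n,r}$. This proves the first half of our main separation.

**Theorem 3.** *For all $n,r\ge1$, the query $\Phi_{n,r}$ belongs to $\mathrm{Nor}(n+1,r)$ but not to $\mathrm{Dis}(n,r)$.*

By Lemma 1, $\Phi_{n,r}$ has $d$-layer circuits of size $2^{O(M\log M)}$, and we must exclude size $2^{O(M)}$. Informally, a circuit of the smaller size cannot name a witness $v$ for each of the $M$ tuples $\bar u$. Lemma 3 makes this precise. Lemma 4 shows that such a circuit then loses a layer under a restriction that the query survives.

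**The restriction.** Let $w\ge1$ be a constant, let $M$ be large, and let
$$L\le M^{O(1)},\qquad M^{\Omega(1)}\le t\le M^{1/(2w)},\qquad K=64L^2M^5.$$
We arrange Boolean variables in $L$ *blocks*. Each block consists of $K$ *matrices* with $M$ rows and $t$ columns. Let $F_b$ say that some matrix of block $b$ has a 1 in every row.

A restriction $\rho$ consists of the following independent uniform choices:

- in every row, one entry, called its *mark*;
- in every matrix, one row, called its *hole*;
- in every block, one *live* matrix.

The mark in the hole of the live matrix is the *live variable* of the block. For $z\in\{0,1\}^L$, the assignment $x(\rho,z)$ gives the value $z_b$ to the live variable of block $b$, the value 1 to every mark outside the holes, and 0 to all other entries. Thus $F_b(x(\rho,z))=z_b$. The assignment is *sparse*, meaning that no row contains two 1s.

A term (a conjunction of literals) is *light* if it has at most $M/2$ positive literals and mentions at most $M^3$ matrices. For a CNF $\varphi$, let $\varphi^*$ be the disjunction of all light terms that imply $\varphi$ on sparse assignments.

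**Lemma 2.** *Let random Boolean variables be partitioned into mutually independent groups. Let $\psi$ be a $w$-CNF in which every clause is false with probability at least $\alpha$, and let $q\ge1$ be an integer. Except with probability $w(1-\alpha)^q$, either $\psi$ is false or some $w^2q$ or fewer groups contain a true literal of every clause.*

*Proof.* We expose groups in rounds. A clause is *open* if it has no exposed true literal, and its *remainder* consists of its unexposed literals. If there is no open clause, or an open clause has an empty remainder, the conclusion holds and we stop.

Otherwise choose a maximal family of remainders of open clauses that use pairwise disjoint sets of groups. If it has at least $q$ members, stop. Given the exposed values, $\psi$ is then true with probability at most $(1-\alpha)^q$. If it has fewer members, expose its groups, of which there are at most $wq$. By maximality, this shortens the remainder of every open clause. Hence there are at most $w$ such rounds. ∎

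**Lemma 3.** *For every $w$-CNF $\varphi$ and every $z$, the functions $\varphi$ and $\varphi^*$ differ at $x=x(\rho,z)$ with probability at most $M^{-\Omega(M)}$, uniformly in $\varphi$ and $z$.*

*Proof.* Since $x$ is sparse, $\varphi^*(x)\le\varphi(x)$. We may assume that $\varphi$ has no tautological clause. Call a clause *critical* if none of its negative literals is true at $x$. Its *support* is the set of its positive literals that are true at $x$.

(Positive literals) Let $E$ be the event that $\varphi(x)=1$ and no set of at most $M/2$ true variables meets the supports of all critical clauses. We show that $\Pr[E]\le M^{-\Omega(M)}$. Fix the holes and the live matrices. The rows of $x$ are now independent, and each entry is 1 with probability at most $1/t$.

If $E$ holds, a maximal family of critical clauses with pairwise disjoint supports has more than $M/(2w)$ members. Color the rows red or blue, uniformly and independently. Call a critical clause *split* if its negated variables are red and its support is blue. All these variables are distinct and true, so they lie in distinct rows. A critical clause is therefore split with probability at least $2^{-w}$.

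It follows that, with probability at least $2^{-w-1}$, at least a fraction $2^{-w-1}$ of the family is split. Put $\mu=1/(w2^{w+2})$. Then $\Pr[E]\le2^{w+1}\Pr[E']$, where $E'$ is the event that $\varphi(x)=1$ and there are more than $\mu M$ split clauses with pairwise disjoint supports.

Fix the coloring and the red rows. Take the clauses of $\varphi$ that have no blue negative literal and no true red literal, and let $\psi$ be the CNF formed by their blue parts. Its clauses are positive, so each is false with probability at least $1-w/t$.

If $E'$ holds, then $\psi$ is true and contains the blue part of every split clause. Disjoint supports occupy disjoint sets of rows, so more than $\mu M$ rows are needed to supply a true literal of every clause of $\psi$. Apply Lemma 2 with the blue rows as groups and $q=\lfloor\mu M/w^2\rfloor$. It gives $\Pr[E']\le w(w/t)^q=M^{-\Omega(M)}$.

(Negative literals) Now fix only the live matrices. The matrices of $x$ are then independent. For a set $A$ of at most $M/2$ variables, obtain $\varphi_A$ from $\varphi$ as follows. Drop the clauses with a positive literal in $A$, drop those that negate two variables of one row, and delete the positive literals of the remaining clauses.

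Each clause of $\varphi_A$ is false with probability at least $t^{-w}(1-w/M)\ge M^{-1/2}/2$. Apply Lemma 2 with the matrices as groups and $q=M^2$, and sum over the $2^{O(M\log M)}$ sets $A$. Except with probability $\exp(-\Omega(M^{3/2}))$, every $\varphi_A$ that is true at $x$ has a set $\Gamma_A$ of at most $w^2M^2$ matrices containing a true literal of each of its clauses.

(The term) Suppose that $\varphi(x)=1$ and neither exceptional event occurs. Let $A$ be a set of at most $M/2$ true variables that meets the supports of all critical clauses. A clause with no positive literal in $A$ is not critical, so $\varphi_A(x)=1$.

Form the conjunction of the variables in $A$ and the negations of all entries of $\Gamma_A$ that are 0 in $x$. This term is light and true at $x$. On sparse assignments it implies $\varphi_A$ and all the dropped clauses, hence $\varphi$. So $\varphi^*(x)=1$. ∎

For a disjunction $\Psi$ of light terms, let $\Psi^\rho$ be the conjunction of all clauses over $z_1,\dots,z_L$ that have fewer than $M$ literals and are implied by the function $z\mapsto\Psi(x(\rho,z))$.

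**Lemma 4** (Switching light terms). *For every disjunction $\Psi$ of light terms and every $z$,*
$$\Pr_\rho\bigl[\Psi^\rho(z)\ne\Psi(x(\rho,z))\bigr]\le2M^{-M/2}.$$

*Proof.* Order the terms of $\Psi$, and let $\rho$ be a restriction for which the two values differ. Then $\Psi(x(\rho,z))=0$ and $\Psi^\rho(z)=1$. Hence, for every set $I$ of fewer than $M$ blocks, some $z'$ that agrees with $z$ on $I$ has $\Psi(x(\rho,z'))=1$.

Put $I_0=\emptyset$. As long as $|I_{j-1}|<M$, let $T_j$ be the first term that is true at $x(\rho,z')$ for some $z'$ agreeing with $z$ on $I_{j-1}$. Let $B_j$ be the set of blocks outside $I_{j-1}$ whose live variable occurs in $T_j$. It is nonempty, because $T_j$ is false at $x(\rho,z)$. For $b\in B_j$, let $\sigma_b$ be the value that $T_j$ requires of the live variable. Put $I_j=I_{j-1}\cup B_j$. The process stops at some $k$, with $c=|I_k|\ge M$ and $k\le c$.

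(Encoding) Call $b\in I_k$ *hidden* if its live matrix has a row $h_b$ none of whose entries occurs positively in $T_1,\dots,T_k$. These terms have at most $cM/2$ positive literals in all, and each block of $I_k$ that is not hidden accounts for at least $M$ of them. So the number $u$ of hidden blocks is at least $c/2$.

For each hidden $b$ with $\sigma_b=1$, move the hole of the live matrix to row $h_b$. This row differs from the old hole, whose mark occurs positively in one of the terms. For each hidden $b$, let $y_b$ be the assignment to block $b$ whose 1s are exactly the marks outside the new holes. It has two properties:

- It can be computed from the marks and the new holes, without knowing which matrix is live.
- It is the assignment that $\rho$ gives to block $b$ when the live variable has value $\sigma_b$, except that the 1 in row $h_b$ is erased if $\sigma_b=1$.

The code of $\rho$ consists of:

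1. all marks and all new holes;
2. a list of the blocks of $B_1,\dots,B_k$, each with three bits giving $\sigma_b$, whether $b$ is hidden, and whether $b$ ends its set $B_j$;
3. the live matrices of the $L-u$ blocks that are not hidden;
4. a sequence of $u$ hints from $[M^3]\times[M]$, specified next.

(Decoding) Let $U$ be the set of hidden blocks on which $\rho$ has not yet been recovered. Outside $U$ the decoder knows $\rho$. If $U\ne\emptyset$, let $j$ be least with $B_j\cap U\ne\emptyset$. Let $z^j$ agree with $\sigma$ on $I_k\setminus I_{j-1}$ and with $z$ elsewhere. By construction, $T_j$ is the first term that is true at $x(\rho,z^j)$.

The decoder forms the assignment $y$ that equals $y_b$ on each $b\in U$ and equals $x(\rho,z^j)$ on the other blocks. Since $U\subseteq I_k\setminus I_{j-1}$, the assignment $y$ arises from $x(\rho,z^j)$ by erasing some 1s in live matrices of blocks in $U$. None of them occurs positively in $T_j$, so $T_j$ is true at $y$.

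The decoder finds the first term $T$ that is true at $y$. If $T=T_j$, then $T$ mentions the live variable of a block in $B_j\cap U$. If $T$ precedes $T_j$, then it is false at $x(\rho,z^j)$ and so mentions an erased entry. In both cases $T$ mentions the live matrix of some block in $U$. The next hint identifies this matrix among the at most $M^3$ matrices mentioned by $T$, and gives its original hole. That block now leaves $U$. After $u$ steps, $\rho$ is recovered.

(Counting) For a given $c$, the number of codes divided by the number of all restrictions is at most
$$(8L)^c\,(M^4/K)^{c/2}=M^{-c/2}.$$
Summing over $c\ge M$ completes the proof. ∎

*Proof of Theorem 3.* Suppose $\Phi_{n,r}\in\mathrm{Dis}(n,r)$. By Lemma 1 it has $d$-layer circuits of some constant width $w$ and size $2^{O(M)}$, where $M=N^r$. If $d$ is even, negate the output and all input variables. In either case, layer $d$ of the circuit now consists of OR gates over $w$-CNFs. The function computed is an alternating tree with $d$ layers of fan-in $M^{42d}$, the last of type OR, followed by ANDs of fan-in $M$ and ORs of fan-in $N$.

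Take $\mathrm{Sip}$ with $d+1$ layers and AND gates at the bottom, and choose $N$ as in (1). Write $\mathrm{Sip}=H(z_1,\dots,z_L)$, where the $z_b$ stand for the bottom gates and $L\le\nu$. Put $t=\lfloor N^{1/(2w)}\rfloor$.

Consider the formula $H(F_1,\dots,F_L)$, and merge the bottom OR gates of $H$ with the top OR gates of the $F_b$. The first $d$ layers then have fan-in at most $\nu K\le64M^{39d+5}\le M^{42d}$. By repeating subtrees, we see that this formula arises from the tree above by identifying variables. So it has a circuit of the same form, width and size bound.

Replace each gate $\bigvee_i\varphi_i$ of layer $d$ by the CNF $(\bigvee_i\varphi_i^*)^\rho$. This gives a random circuit $G_\rho$ over $z_1,\dots,z_L$. By Lemmas 3 and 4, for every $z$,
$$\Pr_\rho[G_\rho(z)\ne H(z)]\le2^{O(M)}M^{-\Omega(M)}=o(1).$$

Now substitute the bottom gates of $\mathrm{Sip}$ for the $z_b$. Each new CNF has at most $(2L+1)^M$ clauses, and each clause becomes a CNF with at most $\nu^M$ clauses. These CNFs merge into the AND gates of layer $d-1$, which exists because $d\ge2$. The resulting circuit has depth at most $d$ and size $2^{O(M\log M)}\le2^{M^2}$. By averaging, for some $\rho$ it agrees with $\mathrm{Sip}$ on a fraction $1-o(1)$ of all inputs. This contradicts the depth hierarchy theorem. ∎

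### 4.2 Alternating first-order queries

The next query shows that no fixed arity can replace disjunction. Let $d=n+2$ and consider
$$Q_1\bar y_1\cdots Q_d\bar y_d\ R(\bar y_1,\dots,\bar y_d),$$
where each $\bar y_i$ has length $13dr$. This sentence has type $(n+1,1)$, so by Theorem 2 the query is in $\mathrm{Dis}(n,1)$.

**Theorem 4.** *For all $n,r\ge1$, $\mathrm{Dis}(n,1)\not\subseteq\mathrm{Nor}(n,r)$.*

*Proof.* Suppose the query is in $\mathrm{Nor}(n,r)$. Take $\mathrm{Sip}=H(z_1,\dots,z_L)$ with $d+1$ layers and OR at the top, where the $z_b$ again stand for the bottom gates. By (1), $H$ arises from the query by identifying variables. By Lemma 1 it has an $n$-layer circuit of constant width and size $2^{O(M\log M)}$.

Substitute the bottom gates for the $z_b$. A CNF or DNF of constant width becomes a CNF or DNF, respectively, of size polynomial in $\nu$. So $\mathrm{Sip}$ has a circuit of depth $n+2=d$ and size at most $2^{M^2}$, a contradiction. ∎

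### 4.3 Constraint satisfaction

Conversely, no fixed number of quantifiers can replace one argument. Let $d=n+4$ and $s=(8d+8)r$, and consider
$$\exists f:[N]^r\to[N]^s\ \ \forall\bar u\,\forall\bar u'\ R(\bar u,\bar u',f(\bar u),f(\bar u')).$$
It asks whether a binary constraint network with $N^r$ variables and $N^s$ values has a solution. By (F1) and Theorem 2, it is in $\mathrm{Nor}(1,r+1)$.

**Theorem 5.** *For all $n,r\ge1$, $\mathrm{Nor}(1,r+1)\not\subseteq\mathrm{Dis}(n,r)$.*

*Proof.* We adapt the planting argument of Rossman (2008). Let $N$ be large, and put $M=N^r$, $m=N^s=M^{8d+8}$ and $\beta=10^{-3}$.

(The network) There is a directed multigraph on $[M]$ with $8M$ edges in which any $h$ edges, $2\le h\le\beta M$, touch more than $h/2$ vertices. Indeed, if all endpoints are chosen uniformly and independently, the condition fails for a given $h$ with probability at most
$$\binom{8M}{h}\binom{M}{\lfloor h/2\rfloor}\Bigl(\frac h{2M}\Bigr)^{2h}\le\bigl(13\sqrt{h/M}\bigr)^h\le2^{-h},$$
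and these bounds sum to less than 1.

Fix such a graph. Introduce $V=8Mm^2$ variables $x_{e,a,b}$, for edges $e$ and $a,b\in[m]$. A map $f:[M]\to[m]$ *selects* the $8M$ variables $x_{e,f(i),f(j)}$, where $e$ goes from $i$ to $j$. Let $\mathrm{CSP}$ be the function saying that some $f$ selects only true variables.

Suppose the query is in $\mathrm{Dis}(n,r)$. In the circuit from Lemma 1, replace $R(i,j,a,b)$ by the conjunction of the $x_{e,a,b}$ over all edges $e$ from $i$ to $j$. This gives a circuit for $\mathrm{CSP}$ of depth $d$ and size $2^{O(M)}$. Let $\mathcal G$ consist of all functions obtained by applying a gate of this circuit to an initial segment of its inputs. Then $|\mathcal G|=2^{O(M)}$, and each member has a circuit of depth at most $d$ and size $2^{O(M)}$.

(Some gate has intermediate degree) Choose $x$ by making each variable true independently with probability $p=m^{-1/4}$. Choose $f$ uniformly and independently of $x$. For a function $g$, let $g_{x,f}$ be its restriction in which the variables selected by $f$ are free and the others are set as in $x$. By *degree* we mean degree as a real multilinear polynomial.

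Except with probability $m^M2^{8M}p^{5M}=o(1)$, every map selects fewer than $5M$ variables that are true in $x$. In that case $\mathrm{CSP}_{x,f}$ vanishes on all inputs with at most $3M$ ones, but not on the all-ones input. Its degree therefore exceeds $3M$.

Literals have degree at most 1, and the degree of a binary AND or OR is at most the sum of the degrees of its arguments. Consider the first member of $\mathcal G$, in order of evaluation, whose restriction has degree above $\beta M/2$. It shows that, with probability $1-o(1)$, some $g\in\mathcal G$ satisfies
$$\beta M/2<\deg g_{x,f}\le\beta M.\tag{2}$$

(Intermediate degree is unlikely) Fix $g\in\mathcal G$ and $2\le h\le\beta M$. Call a set $J$ of $h$ variables *full* if $g$ has degree $h$ after the variables outside $J$ are set as in $x$. Let $a_h$ be the expected number of full sets.

We generate $x$ in stages. First set each variable to 0 with probability $1-2p$. Then apply $d$ successive $1/(40M^2)$-random restrictions. Finally fill in the free variables uniformly. A variable is free before the final stage with probability $q=2p(40M^2)^{-d}$. Whether $J$ is full depends only on the values outside $J$. So the expected number of full sets of free variables is $q^ha_h$.

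Apply the switching lemma layer by layer. Except with probability $2^{O(M)}8^{-M^2}$, the first $d-1$ restrictions turn $g$ into an $M^2$-CNF or $M^2$-DNF. In that case its decision tree depth $D$ after the last restriction satisfies $\Pr[D\ge i]\le8^{-i}$, so the expectation of $4^D$ is at most 2.

Flip the free variables so that $x$ becomes the origin. A decision tree of depth $D$ has at most $4^D$ monomials, and every full set of free variables is one of them. Hence
$$q^ha_h\le2+2^{O(M)}8^{-M^2}V^h\le3.$$

If $g_{x,f}$ has degree $h$, the variables of any of its monomials of degree $h$ form a full set selected by $f$. A given set of $h$ variables is selected with probability at most $m^{-h/2}$: its members must belong to distinct edges, and they determine $f$ on more than $h/2$ vertices. Also $q\,m^{1/2}=2M^2/40^d\ge M$. Therefore
$$\Pr[\deg g_{x,f}=h]\le a_h\,m^{-h/2}\le3M^{-h}.$$
So (2) holds for some $g\in\mathcal G$ with probability at most $2^{O(M)}M^{-\beta M/2}=o(1)$, a contradiction. ∎

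We can now complete the classification.

*Proof of Theorem 1.* All the stated inclusions follow from the definitions and Theorem 2. We check that the others fail.

If $r>r'$, the left class contains $\mathrm{Nor}(1,r'+1)$ and the right class is contained in $\mathrm{Dis}(n',r')$, so Theorem 5 applies. Assume now that $r\le r'$.

By Theorem 4, $\mathrm{Nor}(n',r')$ does not contain $\mathrm{Dis}(n',1)$. So it contains neither $\mathrm{Dis}(n,r)$ for $n\ge n'$ nor $\mathrm{Nor}(n,r)$ for $n>n'$. Since $\mathrm{Dis}(n',r')\subseteq\mathrm{Nor}(n'+1,r')$, the class $\mathrm{Dis}(n',r')$ contains neither $\mathrm{Dis}(n,r)$ for $n>n'$ nor $\mathrm{Nor}(n,r)$ for $n>n'+1$. The only case left is $\mathrm{Nor}(n'+1,r')\not\subseteq\mathrm{Dis}(n',r')$, which is Theorem 3. ∎

### 4.4 Parity

Although quantifiers cannot replace arguments in general, they can for particular queries. Let $\mathrm{Par}_s$ say that an $s$-ary input relation $R$ has an odd number of tuples.

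We construct formulas $\mathit{Odd}_j(\bar a)$ and $\mathit{Even}_j(\bar a)$ of type $(j,r)$ that give the parity of $|\{\bar v\in[N]^{jr}:R(\bar a,\bar v)\}|$. For $j=0$ they are $R(\bar a)$ and $\neg R(\bar a)$. For the step, take $r$-ary relation variables $B$ and $W$, and let $\mathit{Odd}_{j+1}(\bar a)$ be
$$\exists B\,\exists W\Bigl[\mathit{odd}(B,W)\wedge\forall\bar u\bigl((B(\bar u)\to\neg\mathit{Even}_j(\bar a,\bar u))\wedge(\neg B(\bar u)\to\neg\mathit{Odd}_j(\bar a,\bar u))\bigr)\Bigr].$$
Here $\mathit{odd}(B,W)$ is the universal first-order formula saying that $W$ is the running parity of $B$ in lexicographic order and is true at the last tuple. The formula $\mathit{Even}_{j+1}$ requires $W$ to be false there. The negated subformulas begin with a universal block, so the prenex forms have type $(j+1,r)$.

**Theorem 6.** *For all $n,r,s\ge1$, $\mathrm{Par}_s\in\mathrm{Nor}(n,r)$ iff $s\le nr$, and $\mathrm{Par}_s\in\mathrm{Dis}(n,r)$ iff $s\le(n+1)r$.*

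*Proof.* (Membership) The construction shows that $\mathrm{Par}_{nr}\in\mathrm{Str}(n,r)$. For smaller $s$, require the surplus coordinates to satisfy $\mathit{first}$. Theorem 2 gives both upper bounds.

(Non-membership) Suppose $s>nr$ and $\mathrm{Par}_s\in\mathrm{Nor}(n,r)$. Take the $n$-layer circuit of width $w$ and size $S$ from Lemma 1, and put $\ell=\lceil\log_2S\rceil+2=O(N^r\log N)$. Apply a $1/(10w)$-random restriction and then $n-1$ successive $1/(10\ell)$-random restrictions. By the switching lemma, the output becomes an $\ell$-DNF except with probability $S2^{-\ell}\le1/4$.

The number of free variables is binomial with mean $N^s/(10w(10\ell)^{n-1})=\omega(\ell)$. So for large $N$, some restriction yields an $\ell$-DNF for the parity of more than $\ell$ variables, or for its negation. This is impossible. The disjunctive case follows from $\mathrm{Dis}(n,r)\subseteq\mathrm{Nor}(n+1,r)$. ∎

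## 5 Related Work and Discussion

**Quantifiers vs saturation.** Amendola et al. (2019) compare the two techniques by their complexity and by modeling examples. Bogaerts et al. (2016) pursue a similar aim with the stable-unstable semantics, and Eiter and Polleres (2006) compile a guess program and a check program into one disjunctive program. Later work on ASP(Q) includes solvers and weak constraints (Faber et al. 2023; Mazzotta et al. 2024; Cuteri et al. 2026). We know of no earlier lower bound on the arity needed to replace an answer set quantifier by disjunction. Theorem 3 applies to all encodings, whether or not they come from a systematic translation.

**Normal vs disjunctive programs.** The closest work is by Zhang and Zhang (2014), who study programs without answer set quantifiers. They relate bounded-arity programs to second-order prefix classes, and they use parity to show that removing disjunction may roughly double the auxiliary arity. Theorem 6 gives the exact parity threshold for every number of quantifiers in our setting. Theorem 4 shows that no function of the original arity and the number of quantifiers bounds the increase. The ingredients of Theorem 2 are known for ordinary programs: saturation, level rankings, and the second-order translations of Eiter et al. (1997) and of Zhang and Zhang.

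**ASP(Q) vs second-order logic.** Ajtai (1983) proved that the arity hierarchy of existential second-order logic is strict when the schema may vary. Makowsky and Pnueli (1996) showed that bounding both arity and alternation gives an infinite hierarchy, and Matz et al. (2002) separated the levels of the monadic alternation hierarchy. These results allow arbitrary first-order parts, so they do not distinguish the two classes in Theorem 3, whose witness is first-order. The use of circuit depth hierarchies in Theorem 4 is standard; see, for example, Chen et al. (2017).

**Further related work.** Lemma 4 uses the encoding method of Razborov (1995). The additional step is to move the hole, which disguises a satisfied matrix as an unsatisfied one. Bounds on the number of literals of one sign appear in the depth-three arguments of Håstad et al. (1995), and Cai et al. (1998) separate circuits by bottom fan-in. We needed a separation at every depth that also distinguishes size $2^{O(M)}$ from $2^{O(M\log M)}$.

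The proof of Theorem 5 follows Rossman (2008) and Li et al. (2017), with degree in place of sensitivity. The estimate of $a_h$ is a crude biased analogue of the influence bounds of Tal (2017). The bounds of Rossman and of Li et al. concern fixed patterns. As Lin (2026) points out, they do not cover patterns whose size is polynomially related to that of the host, so we gave a direct proof.

## 6 Conclusions

We determined all inclusions among the normal and disjunctive fragments of existential core ASP(Q) with bounded arity and a bounded number of quantifiers, over ordered databases. At every level and every arity, one more answer set quantifier is strictly more expressive than disjunction, and one more argument makes up the difference.

The results have two limits. First, our separating queries have input predicates of large arity, and we do not settle the inclusions over a fixed schema such as graphs. In Theorem 4, a single query that worked for all $r$ would separate $\Sigma_n^P$ from $\Sigma_{n+1}^P$. Second, conditional literals and aggregates can express the innermost quantifier of $\Phi_{n,r}$ inside a rule body, so our proof does not apply to languages that have them. Whether the advantage of quantifiers persists there is left open.
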